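# A Minimax Analysis of the Failed Trials in Logic Sampling

Claude

*Autonomous unpublished manuscript*

Logic sampling estimates a posterior probability in a belief network by generating complete instantiations and throwing away those that contradict the findings. If the findings have probability $p$, it needs on the order of $1/(p\alpha^2)$ trials to reach interval error $\alpha$. We ask how many of the same trials are needed when the failures are scored as well, by the best rule that knows the graph. For networks with $n$ nodes, bounded in-degree, and probabilities bounded away from 0 and 1 by a small constant, we determine this number to within a constant factor. It is the smaller of $1/(p\alpha^2)$ and $\ln(1/p)/\alpha^2+\ln n$. The failed trials can therefore reduce the dependence on $p$ exponentially, yet on sufficiently large networks no rule gains more than a constant factor from them. For bounded treewidth, the dependence on $n$ disappears.

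## 1.0 Introduction

Chavez and Cooper [2] gave a priori bounds on the number of trials that Henrion's logic sampling [8] requires. Their analysis treats a trial that disagrees with the findings as worthless. They also remark that an error analysis based on the sample cannot begin until several trials have succeeded. A failed trial, however, contains a draw from one row of every conditional-probability table. What are those draws worth?

To isolate the information in the trials, we let the *scoring rule* see the graph and the trials, but not the tables. The usual rule does not read the tables either, and a rule that could read them would need no trials at all. The restriction is the natural one when the nodes are opaque simulators, or when the trials are recorded cases. We show that, for failure probability $e^{-\ell}$, the necessary and sufficient number of trials is of order

$$\Psi=\min\left\{\frac{\ell}{p\alpha^2},\ \ \frac{\ell\ln(1/p)}{\alpha^2}+\ln n\right\}. \qquad (1)$$

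The closest earlier discussion is that of Greiner, Grove, and Schuurmans [7]. They give a naive-Bayes example in which estimating the tables avoids an exponential wait for the findings, and an example of large in-degree in which direct counting is better. Van Allen and colleagues [15] compute the asymptotic variance of a query in a fixed network. Bounds for learning an entire network, such as Dasgupta's [5], grow at least linearly in $n$. Product-form estimators [10] recombine the coordinates of different samples to reduce variance. The bounded-variance algorithm of Dagum and Luby [4] reads the tables, and its number of trials can still be a power of $1/p$. We know of no earlier bound for general graphs that is logarithmic in both $1/p$ and $n$. Nor do we know of an earlier proof that discarding the failures can be optimal when every table is small and non-extreme.

Our tools have precedents. For independent nodes, Lemma 1 is a strong data-processing inequality of the kind studied by Ahlswede and Gács [1], and its use of the chain rule resembles the argument in [9]. The change of measure that follows it is size-biasing, as in [13]. The lower bound uses moment-matching priors [12] and von Neumann's noisy majority gates [16]. Its main new ingredient is Lemma 2, which hides the behavior of a network at each instantiation of its roots from all trials that miss that instantiation.

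## 2.0 Methods and Procedures

The nodes $1,\dots,n$ are listed in graphical order and take values $\pm1$. Node $v$ has a set $\mathrm{pa}(v)$ of at most $d$ parents, and a table $\theta_v(x\mid\pi)$ whose entries lie in $[\lambda,1-\lambda]$. A *row* is a pair $(v,\pi)$. The joint distribution is $P(y)=\prod_v\theta_v(y_v\mid y_{\mathrm{pa}(v)})$, so every assignment to $j$ nodes has probability at least $\lambda^j$.

The findings $F$ are an assignment to some of the nodes, with $P(F)\ge p$. For a query node $X$, let $\mu=P(X=1\mid F)$. A scoring rule receives the graph, $F$, $X$, and $N$ independent trials from $P$; here $N$ counts successes and failures alike. It may be randomized, and it returns an estimate $\hat\mu$. As in [2], we require

$$\Pr(|\hat\mu-\mu|\le\alpha)\ge\delta. \qquad (2)$$

Put $\ell=\ln\frac1{1-\delta}$. Let $N^*$ be the least $N$ for which some rule satisfies (2) on all such instances with at most $n$ nodes.

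We begin with the upper bounds. Let $\mathcal T_0\subseteq\dots\subseteq\mathcal T_n$ be $\sigma$-fields, and let $\tilde\theta_v$ be a random $\mathcal T_v$-measurable table. Suppose that, given $\mathcal T_{v-1}$, each entry $\tilde\theta_v(1\mid\pi)$ has mean $\theta_v(1\mid\pi)$. Write its conditional variance as $s_v(\pi)\,\theta_v(1\mid\pi)\,\theta_v(-1\mid\pi)$. Let $\tilde P$ be the joint distribution defined by the random tables, and let

$$L_v(y)=\prod_{u\le v}\frac{\tilde\theta_u(y_u\mid y_{\mathrm{pa}(u)})}{\theta_u(y_u\mid y_{\mathrm{pa}(u)})}.$$

For each $y$, this sequence is a nonnegative martingale with mean 1.

**LEMMA 1.**

Suppose that, for all $v$ and $y$,

$$E\big[L_{v-1}(y)\,s_v(y_{\mathrm{pa}(v)})\big]\le\rho\,\min_x\theta_v(x\mid y_{\mathrm{pa}(v)}). \qquad (3)$$

Then every nonempty set $A$ of instantiations satisfies

$$E\left|\frac{\tilde P(A)}{P(A)}-1\right|\le\sqrt{2\rho\ln\frac1{P(A)}}. \qquad (4)$$

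**Proof.** Draw $Y$ from $P(\cdot\mid A)$, independently of everything else, and let $E_Y$ average over $Y$ alone. Then $Z_v=E_YL_v(Y)$ is a martingale, with $Z_0=1$ and $Z_n=\tilde P(A)/P(A)$.

Fix $v$. Let $q=\Pr(Y_v=1\mid Y_1,\dots,Y_{v-1})$, and abbreviate $\theta=\theta_v(1\mid Y_{\mathrm{pa}(v)})$ and $\tilde\theta=\tilde\theta_v(1\mid Y_{\mathrm{pa}(v)})$. Averaging over $Y_v$ gives

$$Z_v-Z_{v-1}=E_Y[L_{v-1}(Y)\,\Delta],\qquad \Delta=\frac{(q-\theta)(\tilde\theta-\theta)}{\theta(1-\theta)}.$$

By the Cauchy–Schwarz inequality, $(Z_v-Z_{v-1})^2\le Z_{v-1}E_Y[L_{v-1}(Y)\Delta^2]$. For $a>0$ and $b\ge0$, the bound $\ln x\le x-1$ implies

$$b\ln b-a\ln a\le(1+\ln a)(b-a)+(b-a)^2/a.$$

Take $a=Z_{v-1}$ and $b=Z_v$, noting that $Z_v=0$ whenever $Z_{v-1}=0$. The linear term has mean zero, so

$$E[Z_v\ln Z_v]-E[Z_{v-1}\ln Z_{v-1}]\le E_Y\left[E[L_{v-1}s_v]\,\frac{(q-\theta)^2}{\theta(1-\theta)}\right]\le\rho\,E_Y\big[2(q-\theta)^2\big].$$

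The last step uses (3) and $\max(\theta,1-\theta)\ge1/2$.

By Pinsker's inequality, $2(q-\theta)^2$ is at most the relative entropy of a $q$-coin with respect to a $\theta$-coin. By the chain rule, the expectations of these relative entropies sum over $v$ to the relative entropy of $P(\cdot\mid A)$ with respect to $P$, which is $\ln(1/P(A))$. Hence $E[Z_n\ln Z_n]\le\rho\ln(1/P(A))$. A second use of Pinsker's inequality gives $E|Z_n-1|\le\sqrt{2E[Z_n\ln Z_n]}$. Q.E.D.

To pass to posterior probabilities, let $\hat P$ be any random nonnegative measure that satisfies (4) with an extra term $\zeta$ on the right. Let $A_\pm=F\cap\{X=\pm1\}$. Set $\hat\mu=\hat P(A_+)/\hat P(F)$, or $\hat\mu=1/2$ if the denominator vanishes. Define

$$\xi=\frac{|\hat P(A_+)-P(A_+)|+|\hat P(A_-)-P(A_-)|}{P(F)}.$$

The vector $(\hat P(A_+),\hat P(A_-))/P(F)$ is at $\ell_1$ distance $\xi$ from $(\mu,1-\mu)$, and normalizing it moves it by at most $\xi$. Thus $|\hat\mu-\mu|\le\xi$. This also holds when the vector is zero, since then $\xi=1$. The square root is concave, and the entropy of $(\mu,1-\mu)$ is at most $\ln2$. Therefore,

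$$E|\hat\mu-\mu|\le E\xi\le\sqrt{2\rho\ln(2/p)}+\zeta. \qquad (5)$$

Now consider the *frequency rule*. Let $M_v(\pi)$ be the number of trials that use row $(v,\pi)$. Let $\hat\theta_v(x\mid\pi)$ be the fraction of those trials in which $v$ has value $x$, with $0/0=0$. Let $\hat P$ be the product of these tables, and form $\hat\mu$ as above.

For the analysis, let $\tilde\theta$ equal $\hat\theta$ on the rows that were used, and $\theta$ on the others. Let $\mathcal T_v$ record nodes $1,\dots,v$ in all the trials. We are then in the setting of Lemma 1, with $s_v=1/M_v$ on used rows and $s_v=0$ on unused rows.

Fix $y$, and write $M_v=M_v(y_{\mathrm{pa}(v)})$. Let $Q_y$ be the law of the $N$ trials reweighted by $L_n(y)$. When $M_v>0$, the $v$th factor of $L_n(y)$ averages, over the $M_v$ matching trials, the indicator that $v$ has value $y_v$, divided by the probability of that value. Hence $Q_y$ is generated as follows:

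> Process the nodes in order. At node $v$, if some trials match $y_{\mathrm{pa}(v)}$, choose one of them uniformly and force its value at $v$ to be $y_v$. Draw all other values at $v$ as usual.

Realize the unforced draws with independent uniform variables $U_{t,u}$ on $[0,1]$, giving node $u$ the value $y_u$ in trial $t$ when $U_{t,u}$ is at most the relevant table entry. Whether or not that value is forced, $U_{t,u}\le\lambda$ implies that it equals $y_u$. Under $Q_y$, therefore, $M_v$ dominates a binomial variable $B$ with parameters $N$ and $\lambda^d$. Consequently,

$$E[L_{v-1}s_v]=E_{Q_y}[s_v]\le E\frac2{1+B}\le\frac2{N\lambda^d},$$

and (3) holds with $\rho=2/(N\lambda^{d+1})$.

Moreover, $\hat P(y)=\tilde P(y)$ unless some $M_v$ is zero, in which case $\hat P(y)=0$. Thus

$$E|\tilde P(y)-\hat P(y)|=P(y)\,Q_y(\text{some }M_v=0)\le P(y)\,ne^{-\lambda^dN}.$$

Summing over $y\in A$ shows that we may take $\zeta=ne^{-\lambda^dN}$ in (5). We have proved the following result.

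**THEOREM 1.**

The frequency rule satisfies

$$E|\hat\mu-\mu|\le2\sqrt{\frac{\ln(2/p)}{\lambda^{d+1}N}}+ne^{-\lambda^dN}. \qquad (6)$$

The same bound holds for $E|\hat P(F)/P(F)-1|$.

The second term of (6) comes from unused rows, and on some graphs it can be removed. Suppose that the moral graph has treewidth $w$. Triangulation [11] gives a new ordering of the nodes, and sets $S_v$ of at most $w$ earlier nodes, with two properties. First, $P(y)=\prod_vP(y_v\mid y_{S_v})$. Second, each nonempty $S_v$ is contained in $S_u\cup\{u\}$ for some earlier $u$. Apply the frequency rule with the $S_v$ as parent sets.

We claim that, under $Q_y$, the counts of the assignments to $S_v\cup\{v\}$ are distributed as the counts from $y$ together with $N-1$ ordinary trials. By induction and the second property, this is true of the counts on $S_v$. In particular, $M_v\ge1$. One matching trial is then forced to take the value $y_v$, and the other $N-1$ trials are extended as usual, which proves the claim.

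It follows that $\zeta=0$, and that $M_v-1$ is binomial with parameters $N-1$ and $P(y_{S_v})$. Hence $E_{Q_y}[1/M_v]\le1/(NP(y_{S_v}))$. Since $P(y_{S_v})P(x\mid y_{S_v})\ge\lambda^{w+1}$, condition (3) holds with $\rho=1/(N\lambda^{w+1})$. Relation (5) now gives our second result.

**THEOREM 2.**

If the moral graph has treewidth $w$, then, for any number of nodes, the frequency rule on the triangulated graph satisfies

$$E|\hat\mu-\mu|\le\sqrt{\frac{2\ln(2/p)}{\lambda^{w+1}N}}. \qquad (7)$$

We return to general graphs. Taking the median of independent runs of the frequency rule would multiply $\ln n$ by $\ell$. We avoid this loss by dividing the draws from each row into groups, instead of dividing the trials.

Give every row an infinite list of independent draws from its distribution. Generate the trials one after another, reading the next unread draw whenever a row is used. This procedure produces independent trials from $P$. Let

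$$m=\left\lceil\frac{32\ln(2/p)}{\lambda\alpha^2}\right\rceil,$$

and let $b$ be the least odd integer that is at least $8(\ell+1)$. For $j=1,\dots,b$, estimate every row from the $j$th group of $m$ draws in its list, and compute the resulting posterior $\hat\mu_j$.

Lemma 1 applies to each group, with $\mathcal T_v$ generated by the lists of nodes $1,\dots,v$, with $s_v=1/m$, and with $\rho=1/(\lambda m)$. By (5) and Markov's inequality, each $\hat\mu_j$ errs by more than $\alpha$ with probability at most $1/4$. The $\hat\mu_j$ are independent. By Hoeffding's inequality, their median errs by more than $\alpha$ with probability at most $e^{-b/8}\le(1-\delta)/2$.

The median can be computed from the trials whenever every row is used at least $bm$ times; otherwise we return $1/2$. There are at most $n2^d$ rows, and a trial uses each with probability at least $\lambda^d$. By Chernoff's inequality, all rows are used often enough, except with probability $(1-\delta)/2$, once

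$$N\ge\lambda^{-d}\max\big\{2bm,\ 8(\ln(n2^d)+\ell+1)\big\}. \qquad (8)$$

Thus (8) guarantees (2). The usual rule guarantees (2) with $O(\ell/(p\alpha^2))$ trials, again by the inequalities of Chernoff and Hoeffding. For fixed $d$ and $\lambda$, and in the parameter range specified next, the better of the two rules gives $N^*=O(\Psi)$.

We turn to the lower bounds. Assume from now on that

$$2^{-n}\le p\le1/4,\qquad 0<\alpha\le1/16,\qquad 0.9\le\delta<1. \qquad (9)$$

Assume also, for the moment, that $d\ge3$ and $\lambda\le0.1$.

Consider two priors on the tables of a single graph. Suppose that $\mu>1/2+\alpha$ under the first and $\mu<1/2-\alpha$ under the second, each with probability at least $\delta$. A rule that satisfies (2) then identifies the prior, with each error probability at most $2(1-\delta)$. Let $K$ be the relative entropy between the two laws of the $N$ trials. For every test, one of the two error probabilities is at least $e^{-K}/4$ [14, Theorem 2.2]. Therefore,

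$$K\ge\ell-\ln8\ge\ell/11. \qquad (10)$$

We shall also use the relative entropy between random signs with means $\tau$ and $-\tau$. It equals $\tau\ln\frac{1+\tau}{1-\tau}$, which is at most $3\tau^2$ for $0\le\tau\le1/2$.

A naive-Bayes network gives the first lower bound. Let $X$ be a fair root with $f=\lfloor\log_2(1/p)\rfloor-1$ children, and let $F$ set all the children to 1. The children are fair when $X=-1$, so $P(F)\ge p$. When $X=1$, they have mean $\tau=8\alpha/f$ in one network and mean $-\tau$ in the other.

The posterior odds are $(1\pm\tau)^f$. They are at least $1+8\alpha$ in the first network and at most $1/(1+8\alpha)$ in the second, so $\mu$ lies more than $\alpha$ from $1/2$, on opposite sides. Since $K\le96N\alpha^2/f$, relation (10) yields

$$N^*=\Omega\big(\ell\ln(1/p)/\alpha^2\big). \qquad (11)$$

The remaining bound requires networks whose failed trials reveal nothing about the answer. Let $R=(R_1,\dots,R_k)$ be fair roots, and let $R^t$ be their value in trial $t$. Suppose that every function $h:\{\pm1\}^k\to\{\pm1\}$ is assigned a prior on the other tables. We call this family of priors *$N$-concealing* if the prior-averaged law of $N$ trials, given $R^1,\dots,R^N$, depends on $h$ only through $h(R^1),\dots,h(R^N)$. The tables are drawn once, and all the trials share them.

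**LEMMA 2.**

For all $N,k\ge1$, there is a module of $2k$ nodes attached to $R$, with in-degree at most 2 and an output node $V$, that has an $N$-concealing family of priors with entries in $[0.1,0.9]$. For some $\varepsilon\ge8^{-N-k}$, and for all $h$ and $r$, the prior mean of $E[V\mid R=r]$ is $\varepsilon h(r)$.

**Proof.** The tables have parameters $a\in[1/4,1/2]$ and $c,\sigma\in\{\pm1\}^k$. The module consists of the following nodes.

- A root $G$ equals 1 with probability $a$.
- For each $j\le k$, node $W_j$ has parents $G$ and $R_j$. Its mean is $0.8\sigma_j$ if $G=1$ and $R_j=c_j$, and is 0 otherwise.
- Put $V_1=W_1$. For $2\le j\le k$, node $V_j$ has parents $V_{j-1}$ and $W_j$, and mean $0.8V_{j-1}W_j$. The output is $V=V_k$.

The $W_j$ are independent given $G$ and $R$, so

$$E[V\mid R=r]=0.8^{2k-1}\,a\,\mathbf 1[r=c]\prod_j\sigma_j. \qquad (12)$$

To define the prior, let $a_i=(N+i)/(4N)$ for $0\le i<N$. Choose $c$ uniformly. Independently, choose $i$ with probability proportional to $\binom{N-1}{i}a_i^{-2}$, and set $a=a_i$. Finally, choose $\sigma$ uniformly subject to $\prod_j\sigma_j=(-1)^ih(c)$. Given $c$ and $i$, the probability of $\sigma$ is thus

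$$2^{-k}\Big(1+(-1)^ih(c)\prod_j\sigma_j\Big). \qquad (13)$$

We first verify concealment. The tables of $V_2,\dots,V_k$ are fixed, so it suffices to consider the observed values $G^t$ and $W_j^t$. Fix $c$ and $R^1,\dots,R^N$, and let $g$ be the number of trials with $G^t=1$. The probability of the observations is $a^g(1-a)^{N-g}\prod_j\phi_j(\sigma_j)$, where

$$\phi_j(\sigma_j)=\prod_{t=1}^N\frac{1+0.8\,\sigma_jW_j^t\,\mathbf 1[G^t=1,\ R_j^t=c_j]}2.$$

Average over $i$ and $\sigma$, using (13). The result is an affine function of $h(c)$, with coefficient

$$E_i\big[(-1)^ia_i^g(1-a_i)^{N-g}\big]\ \cdot\ \prod_j\frac{\phi_j(1)-\phi_j(-1)}2. \qquad (14)$$

Suppose that $c$ is not among $R^1,\dots,R^N$. We show that (14) vanishes.

- If $g=0$, every $\phi_j$ is constant.
- If $g=1$, the one trial with $G^t=1$ has $R_j^t\ne c_j$ for some $j$, and that $\phi_j$ is constant.
- If $g\ge2$, the first factor is proportional to $\sum_i(-1)^i\binom{N-1}ia_i^{g-2}(1-a_i)^{N-g}$. This sum is an $(N-1)$st finite difference of a polynomial in $i$ of degree $N-2$, so it is zero.

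Averaging over $c$ proves that the family is $N$-concealing.

By (12), the prior mean of $E[V\mid R=r]$ is $\varepsilon h(r)$, where $\varepsilon=2^{-k}\,0.8^{2k-1}E_i[(-1)^ia_i]$. The last expectation is the ratio of the two sums

$$\sum_i(-1)^i\binom{N-1}i\frac1{a_i}=4N\int_0^1x^{N-1}(1-x)^{N-1}\,dx=\frac8{\binom{2N}N}\ge8\cdot4^{-N}$$

and

$$\sum_i\binom{N-1}i\frac1{a_i^2}\le16\cdot2^{N-1}.$$

The ratio is at least $8^{-N}$, so $\varepsilon\ge0.32^k\,8^{-N}\ge8^{-N-k}$. Q.E.D.

Only the single parameter $a$ needs its moments matched. For that reason the signal $\varepsilon$ is exponentially small in $N+k$, rather than in $Nk$, and the final bound will be tight. We now amplify the signal.

**LEMMA 3.**

For all $N,k\ge1$ and $0<\eta<1/2$, there is a graph of in-degree at most 3, containing $R$ and a node $X$, that has an $N$-concealing family of priors with entries in $[0.1,0.9]$. Its depth and the logarithm of its size are $O(N+k+\ln(1/\eta))$. For every $h$, with prior probability at least $1-\eta$,

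$$\big|E[X\mid R=r]-h(r)/\sqrt2\big|\le\eta\quad\text{for all }r. \qquad (15)$$

**Proof.** Attach $3^D$ modules to the same roots $R$, and draw their tables independently. Make their outputs the leaves of a complete ternary tree of depth $D$, directed toward its top node $X$. Each internal node equals the majority of its three parents with probability 0.9. Given $R^1,\dots,R^N$, the observations in different modules are independent under the prior, and the tables in the tree are fixed. The family is therefore $N$-concealing.

Fix $r$, and call the conditional mean of a node given $R=r$ its *bias*. The bias is a function of the random tables. The majority of three signs is $(x+y+z-xyz)/2$, so a node whose parents have biases $\beta_1,\beta_2,\beta_3$ has bias

$$0.4\,(\beta_1+\beta_2+\beta_3-\beta_1\beta_2\beta_3). \qquad (16)$$

Under the prior, the three $\beta_j$ are independent and identically distributed.

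The prior mean of the bias thus starts at $\varepsilon h(r)$ and evolves by the odd map $\psi(x)=1.2x-0.4x^3$. On $[0,1/2]$ we have $\psi(x)\ge1.1x$. The interval $[1/2,1]$ is mapped into itself, with $0\le\psi'\le0.9$ and fixed point $1/\sqrt2$. After $O(\ln(1/\varepsilon)+\ln(1/\eta))$ levels, the mean remains within $\eta/2$ of $h(r)/\sqrt2$.

By the Efron–Stein inequality, the variance of (16) is at most

$$3\,(0.4)^2\,E(1-\beta_2\beta_3)^2\,\mathrm{Var}(\beta_1)\le0.96\,\mathrm{Var}(\beta_1),$$

because $E(1-\beta_2\beta_3)^2=1-2(E\beta_1)^2+(E\beta_1^2)^2\le2$. The bias of $X$ therefore has variance at most $0.96^D$. By Chebyshev's inequality and a union bound over $r$, relation (15) fails with probability at most $2^{k+2}\,0.96^D/\eta^2$. This is at most $\eta$ for some $D=O(N+k+\ln(1/\eta))$. Q.E.D.

Apply Lemma 3 with $N=N^*$, $\eta=\min\{\alpha,(1-\delta)/2\}$, and $k=k_1+k_2$, where

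$$k_1=\lfloor\log_2(1/p)\rfloor,\qquad k_2=\big\lceil\log_2\big(\alpha^{-2}\ln(1/\eta)\big)\big\rceil.$$

By (11), $k+\ln(1/\eta)=O(N^*)$. The graph therefore has at most $e^{CN^*}$ nodes, for an absolute constant $C$. If it has more than $n$ nodes, then $N^*>(\ln n)/C$.

Otherwise, the optimal rule must work on this graph. Let $F$ set the first $k_1$ roots to 1, so that $p\le P(F)<2p$. On the $2^{k_2}$ values of $r$ that are consistent with $F$, draw the signs $h(r)$ independently, with mean $8\alpha$ under the first prior and mean $-8\alpha$ under the second. Set $h=1$ elsewhere. Then draw the tables as in Lemma 3.

Under the first prior, Hoeffding's inequality shows that the average of $h$ over $F$ is at least $6\alpha$, except with probability $\eta$. Together with (15), this gives

$$\mu-\tfrac12\ge\tfrac12\big(6\alpha/\sqrt2-\eta\big)>\alpha$$

with probability at least $1-2\eta\ge\delta$. The second prior is symmetric, so (10) applies.

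By concealment, the trials can be generated from the pairs $(R^t,h(R^t))$ by a procedure that is the same under both priors. Thus $K$ is at most the relative entropy between the two laws of those pairs. Each distinct value of $R^t$ that is consistent with $F$ contributes at most $3(8\alpha)^2$, and the other values contribute nothing. Hence $K\le384\,p\alpha^2N^*$, and (10) gives $N^*=\Omega(\ell/(p\alpha^2))$. In either case,

$$N^*=\Omega\left(\min\left\{\frac{\ell}{p\alpha^2},\ \ln n\right\}\right). \qquad (17)$$

Relations (11) and (17) together give $N^*=\Omega(\Psi)$.

It remains to treat $d=2$. Only the majority nodes have three parents, and we replace each by a fixed subnetwork. For each of the 256 Boolean functions of three inputs, build a circuit of two-input gates, each of which errs with probability $\lambda_0$. Join the outputs by a binary tree of selectors. A selector copies one of its two parents, chosen with prescribed probabilities, and then errs with probability $\lambda_0$.

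By choosing the selection probabilities, we can make the input–output table any convex combination of 256 points of $[0,1]^8$. For a small absolute constant $\lambda_0$, every vertex of that cube has one of these points within 0.1 of it in each coordinate. Their convex hull contains $[0.1,0.9]^8$. Indeed, any linear functional is at least as large at the point near its maximizing vertex as it is anywhere in the smaller cube. The noisy majority table can therefore be reproduced exactly, at a constant factor in size and depth. The added tables do not depend on $h$, so concealment is preserved.

This completes the proof of our main result.

**THEOREM 3.**

There is an absolute constant $\lambda_0>0$ with the following property. Let $d\ge2$ and $0<\lambda\le\lambda_0$, or let $d\ge3$ and $0<\lambda\le0.1$. For all $n,p,\alpha,\delta$ that satisfy (9),

$$N^*=\Theta\left(\min\left\{\frac{\ell}{p\alpha^2},\ \ \frac{\ell\ln(1/p)}{\alpha^2}+\ln n\right\}\right),\qquad\ell=\ln\frac1{1-\delta}.$$

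The constant in the lower bound is absolute. The constant in the upper bound depends only on $d$ and $\lambda$.

## 3.0 Discussion

Theorem 3 settles when the failed trials may be discarded. For rare findings, the usual rule is within a constant factor of optimal in the worst case precisely when $\ln n$ is at least of order $\ell/(p\alpha^2)$. Such networks are enormous. For networks of any size polynomial in $1/p$, the factor $1/p$ can be replaced by $\ln(1/p)$, and by nothing of smaller order.

Theorem 1 also bears on the problem, raised in [2], of deciding whether a simulation is worth running. It estimates $P(F)$ to within a factor of 2, with probability 0.9, from $O(\ln(1/p)+\ln n)$ trials. When $P(F)$ is small, it is likely that none of those trials has succeeded. By comparison, the upper and lower bounds that [2] obtains from the tables can differ by a factor exponential in the number of findings.

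The exponential dependence on treewidth in Theorem 2 cannot be avoided, even at in-degree 3. The graph of Lemma 3 has a tree decomposition whose bags consist of $R$ together with either $\{G,V_{j-1},W_j,V_j\}$ or a majority node and its parents. Its treewidth is therefore at most $w=k+3$. For fixed $\alpha$ and $\delta$, we have $w=\log_2(1/p)+O(1)$. With no limit on size, these networks require $\Omega(2^w)$ trials, although $\ln(1/p)=O(w)$.

Our results count trials, not arithmetic. Computing $\hat\mu$ is an inference problem in the estimated network. That problem is tractable for bounded treewidth [11], but is NP-hard even to approximate in general [3]. The saving is in calls to the simulator, or in recorded cases.

Two questions remain open. The roots in our lower bound have many children, and we do not know whether the term $\ln n$ survives when the out-degree is bounded as well. We also have not determined the largest $\lambda$ for which Theorem 3 holds. The upper bounds hold for every $\lambda$.

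## 4.0 References

1. R. Ahlswede and P. Gács. Spreading of sets in product spaces and hypercontraction of the Markov operator. *Annals of Probability*, 4:925-939, 1976.

2. R. M. Chavez and G. F. Cooper. A randomized approximation analysis of logic sampling. In *Proceedings of the Sixth Conference on Uncertainty in Artificial Intelligence*, 1990. Posted to arXiv in April 2013.

3. P. Dagum and M. Luby. Approximating probabilistic inference in Bayesian belief networks is NP-hard. *Artificial Intelligence*, 60:141-153, 1993.

4. P. Dagum and M. Luby. An optimal approximation algorithm for Bayesian inference. *Artificial Intelligence*, 93:1-27, 1997.

5. S. Dasgupta. The sample complexity of learning fixed-structure Bayesian networks. *Machine Learning*, 29:165-180, 1997.

6. A. P. Dawid and S. L. Lauritzen. Hyper Markov laws in the statistical analysis of decomposable graphical models. *Annals of Statistics*, 21:1272-1317, 1993. (This paper develops the classical sampling theory of the estimator used in Theorem 2.)

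7. R. Greiner, A. J. Grove, and D. Schuurmans. Learning Bayesian nets that perform well. In *Proceedings of the Thirteenth Conference on Uncertainty in Artificial Intelligence*, 1997. arXiv:1302.1542.

8. M. Henrion. Propagating uncertainty in Bayesian networks by probabilistic logic sampling. In *Uncertainty in Artificial Intelligence 2*, North-Holland, 1988, pages 149-163.

9. R. Impagliazzo, C. Moore, and A. Russell. An entropic proof of Chang's inequality. *SIAM Journal on Discrete Mathematics*, 28:173-176, 2014.

10. J. Kuntz, F. R. Crucinio, and A. M. Johansen. Product-form estimators: Exploiting independence to scale up Monte Carlo. *Statistics and Computing*, 32, 2022.

11. S. L. Lauritzen and D. J. Spiegelhalter. Local computations with probabilities on graphical structures and their application to expert systems. *Journal of the Royal Statistical Society B*, 50:157-224, 1988.

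12. O. Lepski, A. Nemirovski, and V. Spokoiny. On estimation of the $L_r$ norm of a regression function. *Probability Theory and Related Fields*, 113:221-253, 1999.

13. R. Lyons, R. Pemantle, and Y. Peres. Conceptual proofs of $L\log L$ criteria for mean behavior of branching processes. *Annals of Probability*, 23:1125-1138, 1995.

14. A. B. Tsybakov. *Introduction to Nonparametric Estimation*. Springer, New York, NY, 2009.

15. T. Van Allen, A. Singh, R. Greiner, and P. Hooper. Quantifying the uncertainty of a belief net response: Bayesian error-bars for belief net inference. *Artificial Intelligence*, 172:483-513, 2008.

16. J. von Neumann. Probabilistic logics and the synthesis of reliable organisms from unreliable components. In *Automata Studies*, Princeton University Press, 1956, pages 43-98.
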